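# On the Pointwise Error of the Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin (2000) proved that the support vector machine (SVM) on an interval, with the first order spline kernel and smoothing parameter $\lambda$, approaches the Bayes rule at the pointwise rate $n^{-1/3}\lambda^{-2/3}$. We determine how far this can be improved. We treat Matérn kernels of any real Sobolev order $s>d/2$ and spline kernels of any integer order $s>d/2$, in any dimension $d$. We assume that near the point of interest the design density is bounded away from zero and infinity, and the class probability $p$ stays away from $0$, $1/2$ and $1$, on one side of $1/2$.

For $\lambda$ between $n^{-2s/d}$ and a small constant, the error has exact order $\lambda^{-1}n^{-2s/d}$, with matching stretched exponential tail bounds. In Lin's setting this order is $\lambda^{-1}n^{-2}$. If $\lambda\to0$ and $\lambda n^{2s/d}\to\infty$, then at almost every such point the rescaled error converges to a non-Gaussian random field determined by a Poisson process. For the first order spline we identify this field. We also show, for $\lambda$ between a multiple of $n^{-2}\log^2n$ and a small constant, that at almost every such point with $p>1/2$ the probability that the fitted value is exactly $1$ tends to $2p-1$.

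**Key Words and Phrases:** Support Vector Machine, Bayes Rule, Pointwise Rate, Lower Bound, Matérn Kernel, Poisson Process, Convex Minorant.

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ in $\mathbb R^d\times\{-1,1\}$, and put $p(x)=P\{Y=1\mid X=x\}$. Given a quadratic penalty $J$, the SVM is a minimizer $\hat f=\hat f_\lambda$ of

$$l_n(f)+\lambda J(f),\qquad l_n(f)=\frac1n\sum_{i=1}^n[1-Y_if(X_i)]_+ .\tag{1}$$

This paper is about the value of $\hat f$ at a single point.

### 1.1 The Bayes rule and Lin's theorem

The expectation of $l_n(f)$ is minimized by the Bayes rule $\operatorname{sign}(p-1/2)$; see Lin (2002). Theorem 1 of Lin (2000) gives this observation a local, quantitative form. Take $d=1$ and $J(f)=\int_{-1}^1(f')^2$, with a design density bounded away from zero and infinity. If $p$ exceeds $1/2$ by a fixed amount near $x_0$, then for small $\lambda$

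$$|\hat f(x_0)-1|=O_p(n^{-1/3}\lambda^{-2/3}).\tag{2}$$

No smoothness of $p$ is required, and $p$ is arbitrary away from $x_0$.

Three questions arise from that report. Is (2) sharp? What replaces it for other kernels, to which Lin expected his argument to extend? And does the remainder $\hat f-1$ retain any information about $p$? His proof truncates $\hat f$ to $[-1,1]$ and splits the variational problem at points of the interval. Neither step is available for a general Sobolev penalty.

### 1.2 Earlier work on the SVM

Most later theory concerns quantities averaged over $X$. Steinwart (2003) proved convergence in measure to the set of population minimizers. Fast rates for the risk were obtained by Steinwart and Scovel (2007) and by Blanchard, Bousquet and Massart (2008), among others. Such bounds include the error made near the decision boundary, and do not isolate the error at a given point. Cabannes and Vigogna (2023) obtained exponential rates of misclassification under a global condition which implies that the function class contains a Bayes classifier.

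Normal limits at the rate $n^{-1/2}$ are known for the linear SVM (Koo, Lee, Kim and Park, 2008). They are also known for kernel machines with a smooth loss and a smoothing parameter tending to a positive constant (Hable, 2012). In inverse problems, Hohage and Werner (2014) showed that an absolute value loss gives unusually fast rates under impulsive noise. The corner of the hinge loss plays a similar part here. We know of no earlier sharp form of (2), and of no earlier local limit law for (1) with these kernels.

The arguments below borrow from other subjects. Local energy estimates are a standard substitute for the maximum principle in free boundary problems (Antontsev, Díaz and Shmarev, 2002). Iterating an estimate from a large scale down to a small random one is an idea from homogenization (Avellaneda and Lin, 1987; Armstrong and Smart, 2016). The use of excursion areas to study positivity of an integrated random walk is due to Sinai (1992); see also Vysotsky (2014). A related product of two positivity probabilities occurs in the sticky particle model of Vysotsky (2008).

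## 2 Statements of Our Results

Fix $s>d/2$. Write $\|g\|_r^2=\int(1+|\xi|^2)^r|\mathcal Fg(\xi)|^2d\xi$ for the squared norm of $H^r=H^r(\mathbb R^d)$, where $\mathcal F$ is the unitary Fourier transform. We allow either of the following penalties.

**(M)** *Matérn kernel.* Here $s$ is real, $f=f_0+b$ with $f_0\in H^s$ and $b\in\mathbb R$, and $J(f)=\|f_0\|_s^2$. The Laplace kernel corresponds to $s=(d+1)/2$.

**(S)** *Spline kernel.* Here $s$ is an integer, $X$ lies in the closure of a bounded Lipschitz domain $\Omega$, and $J(f)=\int_\Omega\sum_{i_1,\dots,i_s}(\partial_{i_1}\cdots\partial_{i_s}f)^2$ for $f\in H^s(\Omega)$.

If (1) has several minimizers, $\hat f$ is any measurable choice. Let $Q_R=[-R,R]^d$.

**Assumption 1** *There are $\delta\in(0,1]$ and positive $D_1,D_2,D_3$ such that, on $x_0+Q_\delta$, the variable $X$ has a density $\rho$ and*

$$D_1\le\rho\le D_2,\qquad 1/2+D_3\le p\le1-D_3 .$$

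There is no further condition outside this cube. The case $p<1/2$ follows by changing signs. Put

$$\tau=\frac1{2\lambda n^{2s/d}} .$$

**Theorem 1** *Under Assumption 1 there are positive constants $\Lambda,c,C$, depending only on $d,s,\delta,D_1,D_2,D_3$, such that the following hold for every $n$.*

*(a) For $1\le t\le n^{2s/d}$,*

$$P\{|\hat f_\lambda(x_0)-1|>t\tau\ \text{ for some }\lambda\le\Lambda\}\le C\exp(-c\,t^{d/(2s)}).$$

*(b) For each $\lambda\le\Lambda$ and $1\le t\le1/\tau$,*

$$P\{|\hat f_\lambda(x_0)-1|\ge t\tau\}\ge\exp(-C\,t^{d/(2s)}).$$

Thus for $n^{-2s/d}\le\lambda\le\Lambda$ the error is $O_p(\tau)$ and is not $o_p(\tau)$. The lower bound holds for every distribution satisfying Assumption 1. In Lin's setting with $\lambda$ small and fixed, the rate $n^{-1/3}$ improves to $n^{-2}$, and no further.

To describe the limit law, let $\Pi=\{(Z_i,Y_i)\}$ be a Poisson process on $\mathbb R^d$ of intensity $\rho(x_0)$, with independent labels equal to $1$ with probability $p(x_0)$ and to $-1$ otherwise. Consider the equation

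$$(-\Delta)^sU=\sum_i\sigma_i\delta_{Z_i},\qquad
\begin{cases}\sigma_i=-1&\text{if }Y_i=-1,\\ \sigma_i=1&\text{if }Y_i=1,\ U(Z_i)<0,\\ \sigma_i\in[0,1]&\text{if }Y_i=1,\ U(Z_i)=0,\\ \sigma_i=0&\text{if }Y_i=1,\ U(Z_i)>0.\end{cases}\tag{3}$$

Call $U\in H^s_{loc}$ *slowly growing* if $\|U\|_{H^s(z+Q_1)}=O(|z|^\epsilon)$ as $|z|\to\infty$, for every $\epsilon>0$.

**Theorem 2** *Under Assumption 1, almost surely (3) has exactly one slowly growing solution $U$. Suppose also that $x_0$ is a Lebesgue point of $\rho$ and $p$, and that $\lambda\to0$ and $\tau\to0$ in probability, where $\lambda$ may depend on the sample. Then*

$$U_n(z)=\tau^{-1}[\hat f(x_0+n^{-1/d}z)-1]$$

*converges in distribution to $U$, for uniform convergence on compact sets. The field $U$ is stationary, and for $t\ge1$*

$$\exp(-Ct^{d/(2s)})\le P\{|U(0)|\ge t\}\le C\exp(-ct^{d/(2s)}).$$

Almost every point is a Lebesgue point, so smoothness is again unnecessary. Since $d/(2s)<1$, the tails of the limit are heavier than exponential.

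For Lin's kernel the limit is explicit. Given labeled points on the line, put

$$I_z(y)=\sum_{Z_i\text{ between }z\text{ and }y}Y_i\,|y-Z_i| .$$

This is the integral of the random walk formed by the labels, started at $z$.

**Theorem 3** *Let $d=s=1$ and $J(f)=\int_{-1}^1(f')^2$, and let Assumption 1 hold. There are positive constants $\Lambda$ and $C$ for which the following are true.*

*(a) For a nonrandom sequence $\lambda\le\Lambda$, we have $\hat f(x_0)\to1$ in probability if and only if $\lambda n^2\to\infty$.*

*(b) The field of Theorem 2 is $U=\check I_0-I_0$, where $I_0$ is formed from $\Pi$ and $\check I_0$ is its greatest convex minorant. Moreover $P\{U(0)=0\}=2p(x_0)-1$.*

*(c) Let $Cn^{-2}\log^2n\le\lambda\le\Lambda$, where $\lambda$ may depend on the sample. If $x_0$ is a Lebesgue point of $\rho$ and $p$, then*

$$P\{\hat f(x_0)=1\}\to2p(x_0)-1 .$$

*(d) Let $\lambda$ be as in (c), and let $p$ and $\rho$ be Hölder of order $\alpha>0$ on $x_0+Q_\delta$. Let $\omega$ be a bounded function supported in $[-1,1]$, with integral one and vanishing moments of the integer orders $1\le j<\alpha$. Put $h=n^{-1/(2\alpha+1)}$ and*

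$$\hat p=\frac12+\frac1{2h}\int\omega\Big(\frac{x-x_0}h\Big)\big[1_{\{\hat f(x)=1\}}-1_{\{\hat f(x)=-1\}}\big]dx .$$

*Then $E[\hat p-p(x_0)]^2=O(n^{-2\alpha/(2\alpha+1)})$.*

For comparison with (a), the bound (2) tends to zero only when $\lambda n^{1/2}\to\infty$. The rate in (d) is the usual optimal rate for pointwise regression (Stone, 1980).

## 3 Discussion

The rate has a simple interpretation. Where positive labels are in the majority, the corner of the hinge loss holds $\hat f$ near $1$. A negative observation pulls on $\hat f$ with force $1/n$, and positive observations at a distance of about $n^{-1/d}$ absorb this force. The resulting displacement is of order $(n\lambda)^{-1}(n^{-1/d})^{2s-d}$, which is $2\tau$. Only a bounded number of observations matter at this scale, so no central limit effect occurs.

Theorem 1 has two immediate consequences for $\lambda\le\Lambda$. Taking $t=1/(2\tau)$ in (a) shows that the SVM disagrees with the Bayes rule at $x_0$ with probability at most $C\exp(-cn\lambda^{d/(2s)})$, however irregular the problem is elsewhere. Also, the conditional excess hinge risk on the cube is at least $D_3|\hat f-1|$. Applying (b) throughout a smaller cube therefore shows that the expected excess hinge risk, the quantity in Lin's Theorem 2, is at least $c\tau$ when $\tau\le1$.

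It is commonly held that class probabilities cannot be inferred from the output of an SVM; see Wahba (2006), Bartlett, Jordan and McAuliffe (2006), and Bartlett and Tewari (2007). This is correct for the limit of $\hat f$. Theorem 3 shows that for Lin's kernel, under Assumption 1, the information survives in the set where $\hat f$ attains that limit exactly. The estimator in (d) uses one fitted function and makes no further use of the data.

Our results do not cover the Gaussian kernel or points on the decision boundary. We have not identified the best constants in the tail bounds, and we have an explicit description of $U$ only when $d=s=1$.

## 4 The Proof of Our Results

The letters $c,C$ denote positive constants that may change from line to line. Unless indicated otherwise, they depend only on the quantities listed in Theorem 1. Fix

$$\max(s-1,d/2)<s'<s,\qquad0<\gamma<\min(1,s'-d/2),$$

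so that $H^{s'}$ embeds in the Hölder space $C^\gamma$. Fix a smooth function $0\le\chi\le1$ that equals $1$ on $Q_{3/4}$ and is positive exactly on the interior of $Q_1$. Put $\psi=\chi(2\,\cdot)$.

### 4.1 A deterministic estimate

For $0\le\kappa\le1$ let $A_\kappa=(\kappa^2-\Delta)^s$. Away from the origin its convolution kernel is

$$\frac1{\Gamma(-s)}\int_0^\infty e^{-\kappa^2t}(4\pi t)^{-d/2}e^{-|y|^2/(4t)}\,t^{-1-s}dt .$$

This is the Bessel potential formula continued analytically in $s$, with $\kappa=0$ obtained as a limit. It vanishes for integer $s$, and its absolute value is always at most $C|y|^{-d-2s}$. Hence, for compactly supported $g\in H^s$ and $y$ outside its support,

$$|A_\kappa g(y)|\le C\|g\|_{L^1}\operatorname{dist}(y,\operatorname{supp}g)^{-d-2s}.\tag{4}$$

Let $\mathcal V$ be the set of $v\in H^s_{loc}$ for which

$$T(v)=\int_{\mathbb R^d\setminus Q_{3/4}}|v(y)|\,|y|^{-d-2s}dy<\infty .$$

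By (4), $\langle A_\kappa v,g\rangle=\langle v,A_\kappa g\rangle$ is well defined for $v\in\mathcal V$ and such $g$. Equation (3) is understood in this sense.

**Lemma 4.1** *For $v\in\mathcal V$ and $0\le\kappa\le1$,*

$$\langle A_\kappa v,\psi^2v\rangle\ge c\|\psi v\|_s^2-C\|\chi v\|_{s'}\|\psi v\|_s-CT(v)\|\psi^2v\|_{L^1},\tag{5}$$

$$|\langle A_\kappa v,\psi\rangle|\le C[\|\chi v\|_s+T(v)].\tag{6}$$

*Proof.* Split $v=\chi v+(1-\chi)v$. By (4), the second part gives the terms containing $T(v)$. Since $A_\kappa:H^s\to H^{-s}$ is bounded, (6) follows. For (5), write

$$\langle A_\kappa(\chi v),\psi^2v\rangle=\langle A_\kappa(\psi v),\psi v\rangle+\langle(\psi A_\kappa-A_\kappa\psi)(\chi v),\psi v\rangle .$$

The first term is at least $\int|\xi|^{2s}|\mathcal F(\psi v)|^2$. This is at least $c\|\psi v\|_s^2$, by the Poincaré inequality for functions supported in $Q_{1/2}$.

Let $a(\xi)=(\kappa^2+|\xi|^2)^s$. As $2s>1$, the mean value theorem and Peetre's inequality give

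$$|a(\xi)-a(\xi')|\le C(1+|\xi-\xi'|)^{C}(1+|\xi|)^s(1+|\xi'|)^{s-1}.$$

Since $\mathcal F\psi$ decays rapidly, Young's inequality bounds the second term by $C\|\chi v\|_{s-1}\|\psi v\|_s$. Finally $s-1<s'$. $\triangle$

Now consider a locally finite set of labeled points $(Z_i,Y_i)$. Put $\ell_i(t)=(-t)_+$ if $Y_i=1$, and $\ell_i(t)=t$ if $Y_i=-1$. Let $N_\pm(B)$ count the points of each label in a cube $B$. With $c_0=D_1D_3/2$, call $B$ *typical* if

$$c_0|B|\le N_-(B)\le D_2|B|,\qquad N_+(B)-N_-(B)\ge c_0|B| .$$

Adding positive points preserves this property. In a partition into cubes, common faces are assigned in any fixed way.

**Lemma 4.2** *If $Q_R$ is divided into $m^d$ congruent cubes, all typical, then for $g\in C^\gamma(Q_1)$*

$$R^{-d}\sum_{Z_i\in Q_R}\ell_i(g(Z_i/R))\ge c_0\|g\|_{L^1(Q_1)}-Cm^{-\gamma}\|g\|_{C^\gamma(Q_1)} .$$

*Proof.* On one of the small cubes $B$, let $\mu$ be the infimum of $|g(\cdot/R)|$ and let $o$ be the oscillation of $g(\cdot/R)$. The sum over $B$ is at least

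- $N_-\mu$, if the function is nonnegative on $B$;
- $N_+\mu-N_-(\mu+o)$, if it is nonpositive;
- $-N_-o$, if it changes sign, in which case $\mu=0$.

In every case it is at least $|B|(c_0\mu-D_2o)$. Now use $|g(\cdot/R)|\le\mu+o$ on $B$ and $o\le Cm^{-\gamma}\|g\|_{C^\gamma}$, and sum over the cubes. $\triangle$

For a positive integer $K$ put $m_j=K2^{\lfloor j/2\rfloor}$. Let $G(R,k,K)$ be the condition that, for each integer $0\le j\le k$, all $m_j^d$ congruent subcubes of $Q_{2^jR}$ are typical. We allow $k=\infty$ in this definition.

**Lemma 4.3** *There are $\epsilon_0>0$ and $C$, independent of $R$, $k$ and $K$, with the following property. Let $G(R,k,K)$ hold with $k$ finite, and let $0\le\kappa\le\min(1,2^{-k}/R)$. Suppose that $U\in\mathcal V$ satisfies*

$$A_\kappa U=\sum_i\sigma_i\delta_{Z_i}+\beta,\qquad-\sigma_iU(Z_i)\ge\ell_i(U(Z_i))\tag{7}$$

*in the interior of $Q_{2^kR}$, where $\beta$ is a constant. Put $v_j=(2^jR)^{-2s}U(2^jR\,\cdot)$. If*

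$$\epsilon:=\|\chi v_k\|_s+T(v_k)+|\beta|+K^{-\gamma}\le\epsilon_0,$$

*then $\|\chi v_0\|_s+T(v_0)\le C\epsilon$.*

*Proof.* We may assume $k\ge1$. Write $R_j=2^jR$, $a_j=\|\chi v_j\|_{s'}$, $T_j=T(v_j)$ and $e_j=m_j^{-\gamma}$. Then $\sum_je_j\le C\epsilon$. Changes of variable give

$$\chi v_{j-1}=2^{2s}(\psi v_j)(\cdot/2),\qquad T_{j-1}\le T_j+Ca_j .\tag{8}$$

Rescale (7) by $R_j$ and test it against $\psi^2v_j$. The functions $\ell_i$ are positively homogeneous, so Lemma 4.2 yields

$$\begin{aligned}\langle A_{\kappa R_j}v_j,\psi^2v_j\rangle&\le-R_j^{-d}\sum_i\ell_i\big((\psi^2v_j)(Z_i/R_j)\big)+|\beta|\,\|\psi^2v_j\|_{L^1}\\&\le-(c_0-|\beta|)\|\psi^2v_j\|_{L^1}+Ce_j\|\psi v_j\|_s .\end{aligned}$$

Compare this with (5). If $T_j+|\beta|$ is below a fixed small constant, the last term of (5) is absorbed, and

$$\|\psi v_j\|_s^2+\|\psi^2v_j\|_{L^1}\le C(a_j+e_j)^2.\tag{9}$$

The gain in (9) is that the $L^1$ norm is bounded by a square. To use it, note that for every $\zeta>0$ there is $C_\zeta$ such that

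$$\|g\|_{s'}\le\zeta\|g\|_s+C_\zeta\|\psi g\|_{L^1}$$

for all $g\in H^s$ supported in $Q_{1/2}$. Otherwise Rellich's theorem would produce a function supported in $Q_{1/2}$ with $\|g\|_{s'}=1$ and $\psi g=0$, which is impossible. Taking $g=\psi v_j$ and using (8) and (9),

$$a_{j-1}\le C\zeta(a_j+e_j)+CC_\zeta(a_j+e_j)^2 .$$

Choose $\zeta$ with $C\zeta\le1/4$. We conclude that there is $c_1>0$ such that $a_j+e_j+T_j+|\beta|\le c_1$ implies both (9) and

$$a_{j-1}\le(a_j+e_j)/2.\tag{10}$$

Suppose (10) is known for all $i<j\le k$. Summing gives $\sum_{j=i}^ka_j\le2a_k+\sum_je_j\le C\epsilon$, and then (8) gives $T_i\le C\epsilon$. If $\epsilon_0$ is small enough, the smallness condition therefore holds at $j=i$ too. By downward induction these bounds hold for all $i\ge0$. Finally (8) and (9), with $j=1$, bound $\|\chi v_0\|_s$. $\triangle$

### 4.2 Proof of Theorem 1

Write $J(\cdot,\cdot)$ for the bilinear form of $J$. The optimality condition for (1) is

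$$2\lambda nJ(\hat f,g)=\sum_i\sigma_ig(X_i)\quad\text{for every admissible }g,\tag{11}$$

where $-\sigma_i$ is a subgradient of $t\mapsto[1-Y_it]_+$ at $\hat f(X_i)$. Put $u=\hat f-1$. For a positive point, $-\sigma_iu(X_i)=(-u(X_i))_+$. For a negative point, $\sigma_i\in[-1,0]$, and $\sigma_i=-1$ unless $u(X_i)\le-2$. In both cases $-\sigma_iu(X_i)\ge\ell_i(u(X_i))$.

Put $Z_i=n^{1/d}(X_i-x_0)$, and define $U_n$ as in Theorem 2. For $0<R\le\delta n^{1/d}$, let $G_R$ be the event $G(R,k,K)$, where $k$ is the largest integer with $2^kR\le\delta n^{1/d}$. The integer $K$ is fixed by the next lemma.

**Lemma 4.4** *There are $K$, $\Lambda$ and $C$ such that on $G_R$, for every $\lambda\le\Lambda$ and every minimizer of (1),*

$$\|\chi\,U_n(R\,\cdot)\|_s\le CR^{2s}.\tag{12}$$

*Moreover $P(G_R^c)\le C\exp(-cR^d)$.*

*Proof.* Let $\lambda\le1$, $\delta'=2^kRn^{-1/d}\in(\delta/2,\delta]$ and $B=x_0+Q_{\delta'}$. Comparison with the zero function gives $l_n(\hat f)+\lambda J(\hat f)\le1$. We first show that on $G_R$

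$$u=u_0+b_0,\qquad\|u_0\|_s+|b_0|\le C\lambda^{-1/2},\tag{13}$$

with $b_0$ constant, after redefining $u$ outside $B$ in case (S).

In case (M), $\|f_0\|_s\le\lambda^{-1/2}$. Both labels occur on $G_R$. Hence $|b|\le1+\sup|f_0|$, since otherwise moving $b$ toward zero would decrease the loss. This gives (13).

In case (S), $\|u\|_{H^s(B)}\le C(\lambda^{-1/2}+\|u\|_{L^1(B)})$. Since $\ell_i(u(X_i))\le[1-Y_i\hat f(X_i)]_+$, Lemma 4.2 at the largest scale gives

$$\|u\|_{L^1(B)}\le C+CK^{-\gamma}\|u\|_{H^s(B)}.$$

For large $K$ it follows that $\|u\|_{H^s(B)}\le C\lambda^{-1/2}$. A bounded extension from $H^s(B)$ to $H^s$ gives (13) with $b_0=0$.

Rescaling (11) shows that $U_n$ satisfies (7). In case (M), $\kappa=n^{-1/d}$ and $\beta=2\lambda(b-1)$. In case (S), $\kappa=\beta=0$, and the extension does not affect the equation because $A_0$ is then a differential operator.

We have $v_k=2\lambda(\delta')^{-2s}u(x_0+\delta'\,\cdot)$. So (13) gives

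$$\|\chi v_k\|_s+T(v_k)+|\beta|\le C\lambda^{1/2}.$$

For large $K$ and small $\Lambda$, Lemma 4.3 now proves (12).

For a cube of volume $V$ in $Q_{\delta n^{1/d}}$ we have $2c_0V\le EN_-\le D_2V/2$ and $E(N_+-N_-)\ge4c_0V$. By Bernstein's inequality the cube fails to be typical with probability at most $Ce^{-cV}$. For $R\ge1$ this gives

$$P(G_R^c)\le C\sum_{j\ge0}K^d2^{jd/2}\exp\{-c2^{jd/2}(R/K)^d\}\le C_K\exp(-c_KR^d).\tag{14}$$

For $R<1$ the stated bound is trivial. $\triangle$

*Proof of (a).* By (12), $|U_n(0)|\le CR^{2s}$ on $G_R$, for all $\lambda\le\Lambda$ at once. Take $R$ to be a small constant times $t^{1/(2s)}$. $\triangle$

We decrease $\Lambda$ so that Lemma 4.4 also applies at every center in $x_0+Q_{\delta/2}$, with $\delta/2$ in place of $\delta$. Take $R=(C\log n)^{1/d}$ and a union bound over $O(n)$ centers. For large $n$, with probability at least $1-n^{-2}$,

$$\sup_{x_0+Q_{\delta/2}}|\hat f_\lambda-1|\le C\tau(\log n)^{2s/d}\quad\text{for all }\lambda\le\Lambda.\tag{15}$$

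*Proof of (b).* We compare two samples that differ only in a small cluster near $x_0$. Put

$$r=C_1t^{1/(2s)},\qquad N=\lceil r^d\rceil,\qquad R=Mr .$$

The constants $C_1\ge1$, $M\ge1$ and $\zeta\in(0,1/2)$ will be chosen in that order. Since $t\le1/\tau$, we have $r\le C_1(2\lambda)^{1/(2s)}n^{1/d}$. By decreasing $\Lambda$ last, we may therefore assume that $R\le\delta n^{1/d}$ and that $r^d/n$ is as small as needed.

Let $E^\pm$ be the event that exactly $N$ of the $Z_i$ lie in $Q_r$, and that all of these lie in $Q_{\zeta r}$ and have label $\pm1$. Put $\pi=P\{Z_1\in Q_r\}$ and $\pi_\pm=P\{Z_1\in Q_{\zeta r},Y_1=\pm1\}$. Then $n\pi\le D_2(2r)^d$ and $n\pi_\pm\ge D_1D_3(2\zeta r)^d$, so

$$P(E^\pm)=\binom nN\pi_\pm^N(1-\pi)^{n-N}\ge(n\pi_\pm/N)^Ne^{-2n\pi}\ge\exp(-C_\zeta r^d).\tag{16}$$

Couple the two conditional laws so that the observations outside $Q_r$ coincide. We mark quantities belonging to the two samples by $\pm$.

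The outside observations are independent and are conditioned to avoid $Q_r$. Their mean measure there differs from the original one by the factor $(1-N/n)/(1-\pi)$, which is close to one. Every cube in the definition of $G_R$ has volume at least $(Mr/K)^d$, whereas the hole and the cluster change its expected counts by $O(r^d)$. For large $M$, the proof of (14) thus gives $P(G_R^c\mid E^\pm)\le1/4$.

With probability at least $1/2$, both samples satisfy $G_R$. Work on this event. By (12) and the Hölder embedding, for small $\zeta$,

$$|U_n^\pm(z)-U_n^\pm(0)|\le C\zeta^\gamma R^{2s}\le t,\qquad z\in Q_{\zeta r}.\tag{17}$$

We claim that

$$\max\{|U_n^+(0)|,|U_n^-(0)|\}\ge t.\tag{18}$$

If $\hat f^-\le-1$ at a point of the negative cluster, then $U_n^-\le-2/\tau\le-2t$ there, and (17) proves the claim.

Otherwise $\sigma_i^-=-1$ throughout that cluster. Put $w=\hat f^+-\hat f^-$. Subtracting the two instances of (11),

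$$2\lambda nJ(w,g)=\int g\,d\nu+\sum_{Z_i\notin Q_r}(\sigma_i^+-\sigma_i^-)g(X_i).$$

Here $\nu$ is a positive measure of mass $|\nu|\ge N$, carried by $B=x_0+n^{-1/d}Q_{\zeta r}$.

Take first $g=w$. Monotonicity of subgradients makes each term of the sum nonpositive, so

$$2\lambda nJ(w)\le|\nu|\max_Bw .$$

Take next $g=\chi(n^{1/d}(\cdot-x_0)/r)$. The sum vanishes, and $J(g)\le C(rn^{-1/d})^{d-2s}$. By the Cauchy–Schwarz inequality,

$$|\nu|^2\le(2\lambda n)^2J(w)J(g)\le C|\nu|\,\tau^{-1}r^{d-2s}\max_Bw .$$

Hence $\max_Bw\ge c\tau r^{2s}$, where $c$ depends only on $d$ and $s$. Choose $C_1$ so that this is at least $4t\tau$. Then (17) gives $U_n^+(0)-U_n^-(0)\ge2t$, which proves (18).

It follows that the probabilities of $\{|U_n(0)|\ge t\}$ given $E^+$ and given $E^-$ sum to at least $1/2$. Together with (16), this proves (b). $\triangle$

### 4.3 Proof of Theorem 2

**Lemma 4.5** *Almost surely, (3) has at most one slowly growing solution.*

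*Proof.* We first specify an event of probability one. Let $K$ be a large constant, determined below. The bound (14) also holds for $\Pi$ with $k=\infty$. So we can fix $R\ge1$ such that $G(R,\infty,K)$ has positive probability.

Let $F_\zeta$ be the event that every point of $Q_{R/2}$ is within distance $\zeta$ of a positive point of $\Pi$ in $Q_{R/2}$. It has positive probability and does not involve the negative points. Given the negative points, both $F_\zeta$ and $G(R,\infty,K)$ are increasing in the positive points. Increasing events of a Poisson process are nonnegatively correlated, by the Harris–FKG inequality (Last and Penrose, 2018, Chapter 20). Hence their intersection has positive probability.

By ergodicity, almost surely, for every rational $\zeta>0$ some integer translate of $\Pi$ satisfies both $G(R,\infty,K)$ and $F_\zeta$. Fix such a realization, and let $U,U'$ be slowly growing solutions.

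*Step 1: $W=U-U'$ is constant.* In this step constants may depend on the functions. Put $\theta=\gamma/2$. For any slowly growing $V$ and $L\ge1$, a partition of unity gives $\|\chi(\cdot/L)V\|_s\le CL^{d+\theta}$. Therefore

$$\|\chi V(L\,\cdot)\|_s\le CL^{s+d/2+\theta}=o(L^{2s}),\qquad T(V(L\,\cdot))+\sup_{Q_L}|V|\le CL^\theta.\tag{19}$$

Let $w_L=W(L\,\cdot)$ and $\Phi(L)=\|\chi w_L\|_s$. By (3), $(\sigma_i-\sigma_i')W(Z_i)\le0$ for every $i$. Hence $\langle A_0w_L,\psi^2w_L\rangle\le0$, and (5) and (19) give

$$\|\psi w_L\|_s\le C\|\chi w_L\|_{s'}+CL^\theta .$$

Interpolate $H^{s'}$ between $H^s$ and $L^2$, with a sufficiently small coefficient on the $H^s$ norm. Since $\Phi(L)\le C\|\psi w_{2L}\|_s$, we obtain

$$\Phi(L)\le2^{-2s}\Phi(2L)+CL^\theta,\qquad L\ge1 .$$

Iterating, and using $\Phi(L)=o(L^{2s})$, gives $\Phi(L)\le CL^\theta$. For fixed $z$ the Hölder embedding then yields

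$$|W(z)-W(0)|\le C|z|^\gamma L^{\theta-\gamma}\to0\qquad(L\to\infty).$$

*Step 2: the constant is zero.* Suppose $U=U'+a$ with $a>0$. Since $A_0$ annihilates constants, $\sigma_i=\sigma_i'$ for all $i$. At a positive point, $\sigma_i>0$ forces $U(Z_i)\le0$, while $\sigma_i<1$ forces $U'(Z_i)\ge0$. So every positive point is of one of two types:

$$\sigma_i=1\text{ and }U(Z_i)\le0,\qquad\text{or}\qquad\sigma_i=0\text{ and }U(Z_i)\ge a .$$

Given a rational $\zeta>0$, translate so that $G(R,\infty,K)$ and $F_\zeta$ hold. Apply Lemma 4.3 to $U$ with $\kappa=\beta=0$, and let $k\to\infty$ using (19). This gives

$$\|\chi v_0\|_s+T(v_0)\le CK^{-\gamma},\tag{20}$$

where $C$ is nonrandom and does not depend on $K$ or $\zeta$. By (3) and (6),

$$\Big|R^{-d}\sum_i\sigma_i\psi(Z_i/R)\Big|\le CK^{-\gamma}.$$

If all positive points in $Q_{R/2}$ were of the first type, the sum would equal $\sum_i\ell_i(-\psi(Z_i/R))$. If all were of the second type, it would equal $-\sum_i\ell_i(\psi(Z_i/R))$. In either case Lemma 4.2 would give $c_0\|\psi\|_{L^1}\le CK^{-\gamma}$. We take $K$ large enough to exclude this.

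Thus both types occur in $Q_{R/2}$. The cube is connected and $F_\zeta$ holds, so two points of different types lie within distance $2\zeta$. Now (20) gives $a\le CR^{2s-\gamma}\zeta^\gamma$. Letting $\zeta\to0$ gives a contradiction. $\triangle$

*Existence and convergence.* Assume the hypotheses on $x_0$ and $\lambda$ in the theorem. At a Lebesgue point, the mean measure of $\Pi_n=\{(Z_i,Y_i)\}_{i\le n}$ converges in total variation to that of $\Pi$ on each bounded set. Hence $\Pi_n$ converges in distribution to $\Pi$.

Use the proof of Lemma 4.4 with $R=\delta n^{1/d}$, extending $u$ from $x_0+Q_\delta$ in case (S). With probability tending to one, $U_n$ satisfies (7) inside $Q_{\delta n^{1/d}}$ with $\kappa\le n^{-1/d}$, and by (13),

$$|\beta|+\int_{\mathbb R^d\setminus Q_{\delta n^{1/d}/2}}|U_n(z)|\,|z|^{-d-2s}dz\le C\lambda^{1/2}.\tag{21}$$

Next apply the lemma at each $z\in\mathbb Z^d\cap Q_{\delta n^{1/d}/2}$ with $R=L\log(3+|z|)$, where $L\ge2$. For fixed $L$ these radii are admissible when $n$ is large. The bound (12) implies

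$$\|U_n\|_{H^s(z+Q_1)}\le CR^{2s+d/2}\le CR^{3s}.$$

The failure probabilities have a sum that tends to zero as $L\to\infty$, uniformly in $n$. Therefore

$$M_n=\max_z\ \|U_n\|_{H^s(z+Q_1)}/\log^{3s}(3+|z|)$$

is bounded in probability. In particular, $U_n$ is tight in $C(\mathbb R^d)$.

Take a subsequence along which $(\Pi_n,U_n,M_n,\lambda,\tau)$ converges in distribution, and realize the convergence almost surely by Skorokhod's theorem. After passing to a further subsequence, (7) and (21) hold eventually, almost surely. The limit $U$ is slowly growing, by lower semicontinuity of the local norms.

For $\phi\in C_c^\infty$ we have $A_\kappa\phi\to A_0\phi$ uniformly, and $|A_\kappa\phi(z)|\le C_\phi(1+|z|)^{-d-2s}$ by (4). The bound on $M_n$ and (21) then give

$$\langle A_\kappa U_n,\phi\rangle\to\langle A_0U,\phi\rangle .$$

For each realization, the bounded multipliers $\sigma_i$ converge along a diagonal subsequence. At a negative point they eventually equal $-1$, because $\tau U_n\to0$ locally uniformly. At a positive point where $U\ne0$, they eventually take the value prescribed in (3). So $U$ solves (3).

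This proves existence whenever the convergence hypotheses hold. They can always be arranged without changing the law of $\Pi$, by taking $\rho$ and $p$ constant near $x_0$ and choosing a suitable sequence $\lambda$. So existence holds in general.

By Lemma 4.5, all subsequential limits coincide, which proves convergence. Uniqueness also gives stationarity. The tail bounds follow from Theorem 1, applied along a nonrandom sequence $\lambda$, and the portmanteau theorem. $\triangle$

### 4.4 Proof of Theorem 3

When both labels occur, $|\hat f|\le1$. Indeed, suppose $f$ leaves $[-1,1]$. Truncation does not increase its loss, and strictly decreases its penalty unless $f$ is constant. In the constant case it strictly decreases the loss. Equation (11) now reads $-U_n''=\sum_i\sigma_i\delta_{Z_i}$.

*Proof of (a).* Sufficiency follows from Theorem 1(a). Along a subsequence on which $\tau$ stays in a compact subset of $(0,1]$, convergence fails by Theorem 1(b).

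It remains to consider $\tau\ge1$. With probability bounded away from zero, both labels occur and $[-3,3]$ contains just one $Z_i$, which is negative and lies in $[-1,1]$. Then $U_n$ is convex and nonpositive on $[-3,3]$. If $\hat f(X_i)=-1$, convexity gives $\hat f(x_0)\le-1/2$. Otherwise $U_n''=\delta_{Z_i}$ on this interval, and so

$$U_n(0)\le-(3-|Z_i|)/2\le-1 .$$

In both cases $\hat f(x_0)\le0$. $\triangle$

*Proof of (b).* The field $U$ is a limit of nonpositive functions, so $U\le0$. For any $z$ that is not a point of $\Pi$,

$$(U+I_z)''=\sum_i(Y_i-\sigma_i)\delta_{Z_i}.\tag{22}$$

This measure is nonnegative and is carried by $\{U=0\}$. Thus $U+I_z$ is a convex minorant of $I_z$, and it is affine on each component of $\{U<0\}$. These components are bounded, since $I_z$ grows quadratically by the law of large numbers and $U$ grows slowly. At their endpoints $U+I_z=I_z$. Hence $U+I_z$ is the greatest convex minorant.

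We also obtain

$$U(z)=0\iff I_z(y)\ge0\text{ for all }y.\tag{23}$$

If $U(z)=0$, then $U$ vanishes near $z$, being locally affine and nonpositive. The convex function $U+I_z$ also vanishes near $z$, so it is nonnegative, and $I_z\ge0$. If $U(z)<0$, then $U+I_z$ is negative at $z$ and affine on the component containing $z$. It is therefore negative at an endpoint, where it equals $I_z$.

Put $p_0=p(x_0)$ and $q=1-p_0$. For $y\ge0$ we have $I_0(y)=\int_0^yS$, where $S$ is a continuous time simple random walk with upward probability $p_0$. After leaving zero, it returns with probability $q+p_0(q/p_0)=2q$. So it makes exactly $k$ finite excursions with probability $(1-2q)(2q)^k$, and its final, infinite excursion is positive.

A finite excursion has equally many upward and downward steps. Its law is therefore invariant under reflection. Given $k$, the signed areas of the finite excursions are thus independent, identically distributed, symmetric and continuous. We have $I_0\ge0$ on $[0,\infty)$ exactly when all their partial sums are nonnegative.

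By Sparre Andersen's theorem, for $k$ such variables this has probability $\binom{2k}k4^{-k}$ (Feller, 1971, Chapter XII). Hence

$$P\{I_0\ge0\text{ on }[0,\infty)\}=(1-2q)\sum_{k\ge0}\binom{2k}k4^{-k}(2q)^k=\sqrt{1-2q}.$$

The two half lines are independent. By (23), $P\{U(0)=0\}=1-2q=2p_0-1$. $\triangle$

*Proof of (c).* Weak convergence alone does not determine the limit of an atom, so we work with the finite sample. Let $V=[-\delta n/2,\delta n/2]$. Form $I_z$ from $\Pi_n$, and let $\Theta(z)$ be the indicator that $I_z\ge0$ on $V$.

We claim that, outside an event of probability $O(n^{-2})$, we have $\hat f>-1$ on $x_0+Q_{\delta/2}$ and

$$1_{\{U_n(z)=0\}}=\Theta(z)\quad\text{for all }|z|\le\delta n/4,\ z\notin\{Z_i\}.\tag{24}$$

This holds simultaneously for all $\lambda$ in the stated range.

By (15), we may assume $-C\log^2n\le U_n\le0$ on $V$. The lower bound on $\lambda$ then gives $\hat f>-1$ there. So (22) holds for $U_n$ inside $V$, with the same sign and support properties.

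If $U_n$ had no zero in $[\delta n/4,\delta n/2]$, then $U_n+I_0$ would be affine there. The second difference of $I_0$, taken at the endpoints and midpoint of that interval, would be $O(\log^2n)$. But this difference equals

$$\sum_iY_i\,(\delta n/8-|Z_i-3\delta n/8|)_+ ,$$

which exceeds $cn^2$ outside an event of probability $e^{-cn}$, by Hoeffding's inequality. The same argument applies on the left. With zeros on both sides, the proof of (23) gives (24).

We next show that $\Theta$ depends mainly on nearby observations. For $|z|\le\delta n/4$ and $r\ge0$,

$$P\{I_z(y)\le|y-z|\text{ for some }y\in V\text{ with }|y-z|\ge r\}\le Ce^{-cr}.\tag{25}$$

Let $S(v)$ be the sum of the labels in $(z,z+v]$. For $j\le v\le j+1$ it is at least

$$S_j=N_+((z,z+j])-N_-((z,z+j+1]).$$

For a small fixed $a>0$, Assumption 1 gives

$$Ee^{-aS_j}\le\exp\{(e^{-a}-1)EN_++(e^a-1)EN_-\}\le Ce^{-cj},$$

where $N_\pm$ are the two counts defining $S_j$. Apply Markov's inequality and sum over $j$. For some $c_2>0$, outside an event of probability $Ce^{-cr}$, we get $S(v)\ge c_2(v-1-r/4)$ whenever $v\ge0$ and $z+v\in V$. Integrating gives $I_z(z+v)>v$ for $v\ge r$, once $r$ exceeds a constant. The left side is symmetric, and (25) follows. The same proof applies to a sample of size $n-1$, and to the Poisson process on the whole line.

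Put $x=x_0+z/n$. On $[z-r,z+r]$, couple $\Pi_n$ with the Poisson process having parameters $\rho(x)$ and $p(x)$. Poisson approximation, (25) and part (b) give

$$|E\Theta(z)-(2p(x)-1)|\le Ce^{-cr}+\frac{Cr^2}n+C\int_{-r}^r\big(|\rho(x+\tfrac yn)-\rho(x)|+|p(x+\tfrac yn)-p(x)|\big)dy\tag{26}$$

for $r\le\delta n/4$. Take $z=0$, let $n\to\infty$, and then let $r\to\infty$. With (24), this proves (c). $\triangle$

*Proof of (d).* Constants may now depend on $\omega$, $\alpha$ and the Hölder norms. Put

$$F=\frac1{nh}\int\omega\Big(\frac z{nh}\Big)\Theta(z)\,dz .$$

By (24), for large $n$ we have $2\hat p-1=F$ outside an event of probability $O(n^{-2})$. Both variables are bounded, so it suffices to treat $F$.

Taking $r=C\log n$ in (26), and using the moment conditions on $\omega$,

$$|EF-(2p(x_0)-1)|\le Ch^\alpha+Cn^{-\min(\alpha,1)}\log^2n=O(h^\alpha).$$

Let $\Theta^{(i)}$ and $F^{(i)}$ be computed with observation $i$ deleted. The deletion changes $I_z(y)$ only when $|y-z|\ge|Z_i-z|$, and then by at most $|y-z|$. Applying (25) to the other $n-1$ observations,

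$$P\{\Theta(z)\ne\Theta^{(i)}(z)\mid Z_i,Y_i\}\le Ce^{-c|z-Z_i|}1_{\{Z_i\in V\}} .$$

The density of $Z_i$ on $V$ is at most $D_2/n$. The Efron–Stein and Minkowski inequalities therefore give

$$\operatorname{Var}F\le\sum_iE(F-F^{(i)})^2\le\frac C{(nh)^2}\int\Big(\int_{-nh}^{nh}e^{-c|z-y|}dz\Big)^2dy\le\frac C{nh}.$$

The mean squared error is thus $O(h^{2\alpha}+(nh)^{-1})=O(n^{-2\alpha/(2\alpha+1)})$. $\triangle$

## References

[1] Antontsev, S. N., Díaz, J. I. and Shmarev, S. (2002). *Energy Methods for Free Boundary Problems.* Birkhäuser, Boston.

[2] Armstrong, S. N. and Smart, C. K. (2016). Quantitative stochastic homogenization of convex integral functionals. *Ann. Sci. Éc. Norm. Supér.* **49** 423–481.

[3] Avellaneda, M. and Lin, F.-H. (1987). Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.* **40** 803–847.

[4] Bartlett, P. L., Jordan, M. I. and McAuliffe, J. D. (2006). Comment on "Support vector machines with applications". *Statist. Sci.* **21**. arXiv:math/0612821.

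[5] Bartlett, P. L. and Tewari, A. (2007). Sparseness vs estimating conditional probabilities: some asymptotic results. *J. Mach. Learn. Res.* **8** 775–790.

[6] Blanchard, G., Bousquet, O. and Massart, P. (2008). Statistical performance of support vector machines. *Ann. Statist.* **36** 489–531.

[7] Cabannes, V. and Vigogna, S. (2023). A case of exponential convergence rates for SVM. *Proceedings of AISTATS.* arXiv:2205.10055.

[8] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

[9] Hable, R. (2012). Asymptotic normality of support vector machine variants and other regularized kernel methods. *J. Multivariate Anal.* **106** 92–117.

[10] Hohage, T. and Werner, F. (2014). Convergence rates for inverse problems with impulsive noise. *SIAM J. Numer. Anal.* **52** 1203–1221.

[11] Koo, J.-Y., Lee, Y., Kim, Y. and Park, C. (2008). A Bahadur representation of the linear support vector machine. *J. Mach. Learn. Res.* **9** 1343–1368.

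[12] Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process.* Cambridge University Press.

[13] Lin, Y. (2000). On the support vector machine. Technical Report 1029, Department of Statistics, University of Wisconsin, Madison.

[14] Lin, Y. (2002). Support vector machines and the Bayes rule in classification. *Data Min. Knowl. Discov.* **6** 259–275.

[15] Sinai, Ya. G. (1992). Distribution of some functionals of the integral of a random walk. *Theoret. Math. Phys.* **90** 219–241.

[16] Steinwart, I. (2003). Sparseness of support vector machines. *J. Mach. Learn. Res.* **4** 1071–1105.

[17] Steinwart, I. and Scovel, C. (2007). Fast rates for support vector machines using Gaussian kernels. *Ann. Statist.* **35** 575–607.

[18] Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8** 1348–1360.

[19] Vysotsky, V. (2008). Clustering in a stochastic model of one-dimensional gas. *Ann. Appl. Probab.* **18** 1026–1058.

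[20] Vysotsky, V. (2014). Positivity of integrated random walks. *Ann. Inst. H. Poincaré Probab. Statist.* **50** 195–213.

[21] Wahba, G. (2006). Comment on "Support vector machines with applications". *Statist. Sci.* **21**. arXiv:math/0612822.
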